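\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,booktabs,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Pay}{\mathsf{Pay}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\LARGE The Price of a Fast Algorithm for the Real-Valued Combinatorial Pure Exploration of Multi-Armed Bandit}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
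We ask how close a polynomial-time algorithm can come to the optimal sample complexity of real-valued combinatorial pure exploration (R-CPE-MAB) when the action set is exponentially large. For $d$ Bernoulli arms and an action set given by a linear program, we determine the answer up to a factor $d^{o(1)}$. Round-robin sampling with a randomized stopping rule comes within a factor $O(d)$ of the instance-dependent lower bound. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm comes within $d^{1-\epsilon}$ for any $\epsilon>0$, even on production planning problems of nearly linear size. For Gaussian arms and binary actions, we show that minimum cut problems already force an almost-polynomial loss under the randomized exponential time hypothesis.

\section{Introduction}\label{sec:intro}
In pure exploration of a stochastic multi-armed bandit (MAB), a player samples $d$ unknown distributions, called arms, until she can answer a question about their means $\bmu$ with error probability at most $\delta$. Every instance has a \emph{characteristic time} $T^*$. About $T^*\log(1/\delta)$ samples are necessary, and they are sufficient as $\delta\to0$ \citep{GK16,DK19}. When the question is which arm is best, the Gaussian sample complexity is now also known up to constants at a fixed $\delta$ \citep{AKL26,YZZ26}.

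In many applications, the question is the solution of a linear optimization problem
\begin{equation*}
\text{maximize}\ \ \bmu^\top\bpi\qquad\text{subject to}\ \ \bpi\in\mathcal{A}\subset\mathbb{R}^d .
\end{equation*}
Take production planning. A factory can make each of its intermediate products by several recipes, and each raw material $s$ has an unknown defect rate $\mu_s$. The factory inspects raw materials in order to find the plan that consumes the fewest defective units. The actions in $\mathcal{A}$ are the negated consumption vectors of the plans. There are exponentially many of them, but the best one is easy to compute once $\bmu$ is known.

For $\mathcal{A}\subset\{0,1\}^d$, this is the combinatorial pure exploration (CPE-MAB) of \citet{Chen14}. \citet{NS23a} introduced the real-valued version, R-CPE-MAB. Their CombGapE algorithm searches through a list of all actions, and its sample complexity exceeds the lower bound by a problem-dependent factor. They asked whether an optimal algorithm exists when $\mathcal{A}$ is exponentially large. Since $T^*$ is attainable with unlimited computation, this is a question about running time.

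In this paper, we answer it in the negative, and we find the size of the loss for Bernoulli rewards. Pulling all arms in turn loses a factor $O(d)$. Our main theorem says that, in the worst case over instances, \emph{every} polynomial-time algorithm loses a factor $d^{1-o(1)}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Thus no efficient arm selection strategy has a guarantee relative to $T^*$ that is polynomially better than that of round-robin.

Section~\ref{sec:form} defines the model, and Section~\ref{sec:hard} describes the hard instances. Section~\ref{sec:main} gives the algorithm and the main theorem. Section~\ref{sec:more} treats Gaussian rewards and a consequence for monotone circuits, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\medskip
\textbf{Related Works and the Location of this Work}

\begin{table}[t]
\caption{Factors by which the leading term of the sample complexity exceeds the lower bound. The first four rows refer to Gaussian lower bounds, and the last row to the Bernoulli one.}
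\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
 & Actions & Access to $\mathcal{A}$ & Factor\\
\midrule
RAGE, Peace & real & enumeration & logarithmic\\
CombGapE & real & enumeration & problem-dependent\\
GenTS-Explore & real & linear oracle & problem-dependent\\
\citet{Chen17} & binary & linear and exact-weight oracles & constant\\
This work & real & linear program & $O(d)$, and not $d^{1-\epsilon}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\textbf{Algorithms that Enumerate the Actions} RAGE \citep{Fiez19} and Peace \citep{KS20} solve transductive linear bandits, which include R-CPE-MAB. Their leading terms are optimal up to logarithmic factors, but their running times grow with $|\mathcal{A}|$ (Table~\ref{tab}).

\textbf{Algorithms for Large Action Sets} \citet{Chen17} obtain a constant factor in polynomial time for binary families in which one can also search for a set of a prescribed weight. \citet{KS20} give a version of Peace for binary actions that uses only linear optimization. In its bound a Gaussian width multiplies $\log(1/\delta)$, and they ask whether this loss is necessary. The Thompson sampling algorithm of \citet{WZ22} and its real-valued version GenTS-Explore \citep{NS23b} lose problem-dependent factors. \citet{Tzeng23} study efficiency under semi-bandit feedback, and \citet{ATK23} raise the same question in reinforcement learning.

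\textbf{Lower Bounds} \citet{Chen17} show that an additive term $T^*\log|\mathcal{A}|$ can be necessary. That obstruction is statistical, and it does not affect the coefficient of $\log(1/\delta)$. \citet{BM25} show that a regret lower bound for Markov decision processes is hard to compute. The idea that limited computation can increase the need for samples goes back to \citet{DGR99}.

\textbf{Contribution of this Work}

We prove that the best factor attainable in polynomial time for Bernoulli R-CPE-MAB is $d^{1-o(1)}$. The lower bound applies to algorithms that see the entire linear program, and it holds both for constant and for exponentially small $\delta$. It rests on an elementary reduction that does not use the PCP theorem. The same reduction gives the optimal inapproximability exponent of minimum-weight monotone circuit satisfiability.

\section{Problem Formulation}\label{sec:form}
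Except in Section~\ref{sec:cut}, arm $s\in[d]$ gives Bernoulli rewards with mean $\mu_s\in(0,1)$. The action set $\mathcal{A}$ is the vertex set of a polytope $\{C\boldsymbol{z}: A\boldsymbol{z}=\boldsymbol{b},\ \boldsymbol{z}\ge0\}\subset\mathbb{R}^d$. The player is given the rational data $(A,\boldsymbol{b},C)$, of encoding length $L$. By linear programming, she can compute in polynomial time an action $\mathrm{Oracle}(\bnu)$ that maximizes $\bnu^\top\bpi$. We assume that the best action $\bpi^*$ for $\bmu$ is unique. We write $\Delta_{\min}=\min_{\bpi\ne\bpi^*}\bmu^\top(\bpi^*-\bpi)$ and $\mu_{\min}=\min_s\min\{\mu_s,1-\mu_s\}$.

An algorithm receives the linear program and $\delta$. It pulls one arm per round, stops after $\tau$ rounds, and outputs $\bpi_{\mathrm{out}}$. It is \emph{$\delta$-correct} if $\Pr[\tau<\infty,\ \bpi_{\mathrm{out}}\ne\bpi^*]\le\delta$ on every instance. It runs in \emph{polynomial time} if its work in the first $t$ rounds is polynomial in $L$, $t$ and $\log(1/\delta)$. It may be randomized.

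Let $\kl$ be the Bernoulli Kullback--Leibler divergence. We often use $\kl(x,y)=\kl(1-x,1-y)$ and the standard bounds
\begin{equation}\label{eq:kl}
\frac{(x-y)^2}{2\max\{x,y\}}\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}
Let $\Alt$ be the set of $\bnu\in(0,1)^d$ under which some action is strictly better than $\bpi^*$. The characteristic time is
\begin{equation}\label{eq:T}
T^*=\inf\Big\{\sum_s t_s\ :\ \boldsymbol{t}\ge0,\ \ \sum_s t_s\,\kl(\mu_s,\nu_s)\ge1\ \text{ for all }\bnu\in\Alt\Big\}.
\end{equation}
We need the usual lower bound in the following truncated form (Appendix~\ref{app:com}).

\begin{lemma}\label{lem:com}
Run a $\delta$-correct algorithm on $\bmu$ for at most $B$ rounds. Let $t_s$ be the expected number of pulls of arm $s$, and let $p$ be the probability that the algorithm stops and outputs $\bpi^*$. Then
\[
\sum_s t_s\,\kl(\mu_s,\nu_s)\ge p\log(1/\delta)-\log2\qquad\text{for all }\bnu\in\Alt .
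\]
In particular, $p\log(1/\delta)\le B/T^*+\log 2$.
\end{lemma}

We say that an algorithm \emph{loses a factor $\alpha(d)$} if there are a polynomial $P$ and a constant $c\in(0,1]$ such that, on all instances and for all $\delta\le1/4$,
\begin{equation}\label{eq:ratio}
\mathbb{E}[\tau]\le\alpha(d)\,(T^*+1)\log\frac1\delta+P\Big(L,T^*,\frac1{\mu_{\min}},\frac1{\Delta_{\min}}\Big)\log^{1-c}\frac1\delta .
\end{equation}
Some bound on the second term is needed. Without one, an algorithm could waste $|\mathcal{A}|$ rounds in order to buy the time to enumerate $\mathcal{A}$.

\section{The Hard Instances}\label{sec:hard}
We first explain why real-valued actions create a difficulty that binary actions do not. We then state the reduction that exploits it.

\subsection{Limitation of Existing Works in CPE-MAB}
Suppose that every raw material has the same cost and that every plan consumes one unit of material in total. Add one exceptional action that consumes almost nothing, so that it is the best. Costs cannot be negative. Hence a plan can overtake this action only if almost everything it consumes becomes almost free. The statistical evidence against such a change is roughly proportional to the number of pulls in the \emph{support} of the plan. For example, $(1/2,1/2,0,\ldots,0)$ and $(1/d,\ldots,1/d)$ have the same gap. Yet the first overtakes the best action if two means change, and the second only if nearly all of them do.

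If the actions are binary, the number of pulls in the support is a linear function of the action. One call to an optimization oracle then finds the least explored support. For real-valued actions this function is not linear. To stop early, the player must be sure that no plan is sparse, and we show that this is as hard as refuting an instance of an NP-complete problem.

\subsection{Production Systems and the Characteristic Time}
A \emph{production system} is an ordered list of items. The first items are \emph{raw materials} and the others are \emph{products}. Each product has one or more \emph{recipes}, and a recipe specifies nonnegative amounts of earlier items that make one unit. The system is \emph{balanced} if the amounts in each recipe sum to one. Its \emph{size} is the total number of nonzero amounts. A \emph{plan} selects a recipe for each product, and thereby determines the raw materials consumed by one unit of the last product.

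Given raw material costs $\bnu\ge0$, the cost of a product is the minimum over its recipes of the cost of the ingredients. Let $V(\bnu)$ be the cost of the last product, which equals the cost of the cheapest plan. This is a linear program with one variable per recipe and one conservation constraint per product.

The NP-complete problem \textsc{Exact Cover} \citep{Karp72} asks whether $M\boldsymbol{x}=\mathbf{1}$ has a 0/1 solution, for a given 0/1 matrix $M$.

\begin{proposition}\label{prop:gap}
Fix $\epsilon\in(0,1)$. A deterministic polynomial-time algorithm maps an \textsc{Exact Cover} instance to a balanced production system with raw materials $[D]\cup\{\star\}$ and size at most $D^{1+\epsilon}$. Here $D$ tends to infinity with the size of the instance, and the following hold.
\begin{enumerate}
\item[(a)] If the instance is solvable, there is a distribution over plans that never uses $\star$ and uses each $s\in[D]$ with probability at most $D^{\epsilon-1}$.
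\item[(b)] If it is unsolvable, then whenever $\bnu\ge0$, $0<\theta\le\nu_\star$ and $V(\bnu)<\theta/D$, at least $D^{1-\epsilon}$ materials $s\in[D]$ have $\nu_s<\theta$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gap}. The raw materials are the symbols of an error-correcting code. A plan assembles a candidate solution along a binary tree, and it pays for the symbols of each partial solution. If few symbols are cheap, then only polynomially many partial solutions are affordable. A short random hash tells them apart, so polynomially many products suffice to name them and to check their consistency.

Several ingredients come from earlier work. \citet{Umans99} used dispersers to create gaps in the weight of satisfying assignments, and \citet{Marx13} used perfect hashing inside monotone circuits. Merging short lists along a binary tree is the dyadic method for heavy hitters \citep{CM05}. The code and its list-recovery bound are due to \citet{GR08} and \citet{GUV09}.

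We turn the system into a bandit instance with $d=D+1$ arms, one for each raw material. We give the last product one more recipe, which consumes only $1/(4D)$ units of $\star$. The symbol $V$ continues to refer to the system without this recipe. The polytope of actions is the convex hull of the negated consumption vectors. Every arm has the same mean $\Delta\in(0,1/4]$. The new recipe costs $\Delta/(4D)$ and every other plan costs $\Delta$, so the new recipe is $\bpi^*$ and $\Delta_{\min}\ge\Delta/2$.

\begin{proposition}\label{prop:T}
If the \textsc{Exact Cover} instance is solvable, then $T^*\ge D^{1-\epsilon}/(\Delta\log(8D))$. If it is unsolvable, then $T^*\le12D^\epsilon/\Delta$. In the latter case, for every $\delta\le1/4$, there is an algorithm that is $\delta$-correct for this action set and, on this instance, stops within $O(D^\epsilon\log D\,\log(1/\delta)/\Delta)$ rounds with probability at least $1-\delta$.
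\end{proposition}

The proof is in Appendix~\ref{app:T}. The algorithm in the last claim is a simple test on randomly chosen arms. The only hard part is to know that the test is valid.

\section{CombCorner Algorithm and Theoretical Analysis}\label{sec:main}
We now present an algorithm that loses a factor $O(d)$, and then show that this exponent cannot be improved.

\subsection{CombCorner Algorithm}
Algorithm~\ref{alg} pulls the arms in turn and builds a box around the vector $\hat{\bmu}$ of sample means. It would like to stop once a single action is best at all $2^d$ corners of the box. It checks only a few random corners and their neighbors. Stopping by random perturbations is an idea of \citet{WZ22}. Our perturbations stay inside $(0,1)^d$ and adapt to very small means, which is what allows a comparison with $T^*$. For a point $\bnu$ of the box, let $P_{\bnu}$ be the product distribution on the corners whose mean is $\bnu$.

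\begin{algorithm}[t]
\caption{CombCorner Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} the linear program and $\delta$
\FOR{$k=1,2,\ldots$}
\STATE Pull the arms in turn until each has been pulled $2^k$ times
\STATE $\beta_k\leftarrow\lceil\log_2(1/\delta)\rceil+(k+1)(d+1)$,\quad $\xi_k\leftarrow2^{19}\beta_k/2^k$
\IF{$\xi_k\le1$ and $\hat{\bmu}\in(0,1)^d$}
\STATE For each $s$, find rationals $l_s<\hat\mu_s<u_s$ with $\kl(\hat\mu_s,l_s),\ \kl(\hat\mu_s,u_s)\in[\xi_k,2\xi_k]$
\STATE Draw $64\beta_k$ independent corners of $\prod_s[l_s,u_s]$ from $P_{\hat{\bmu}}$
\STATE $\hat{\bpi}\leftarrow\mathrm{Oracle}(\hat{\bmu})$
\IF{$\mathrm{Oracle}(\bv)=\hat{\bpi}$ for every corner $\bv$ that differs from a drawn corner in at most three coordinates}
\STATE \textbf{return} $\hat{\bpi}$
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Accuracy and the Sample Complexity}
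\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is $\delta$-correct and runs in polynomial time. With $\Gamma=d\,(T^*+1/\mu_{\min})$, it satisfies
\[
\mathbb{E}[\tau]=O\Big(d\,(T^*+1)\log\frac1\delta+d\,\Gamma\log\Gamma\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Fix $\epsilon\in(0,1)$, integers $a,b\ge0$, and a polynomial-time $\delta$-correct algorithm $\mathbb{A}$. Put $\Delta=d^{-a}/4$ and $\delta=2^{-10d^b}$. For infinitely many $d$, there is a production planning instance with $d$ arms, size at most $d^{1+\epsilon}$, all means equal to $\Delta$, and $\Delta_{\min}\ge\Delta/2$, such that:
\begin{enumerate}
\item[(i)] $T^*\le d^\epsilon/\Delta$;
\item[(ii)] some $\delta$-correct algorithm stops within $d^\epsilon\log(1/\delta)/\Delta$ rounds with probability at least $1-\delta$;
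\item[(iii)] $\mathbb{A}$ uses more than $d^{1-\epsilon}\log(1/\delta)/\Delta$ rounds with probability at least $1/2$.
\end{enumerate}
\end{theorem}

The choice $b=0$ gives a constant confidence level. Large values of $a$ and $b$ show that the loss cannot be moved into a lower-order term such as $\mathrm{poly}(d)\log(1/\delta)$ or $\mathrm{poly}(d,1/\Delta)\sqrt{\log(1/\delta)}$.

\begin{corollary}\label{cor:main}
There is a polynomial-time $\delta$-correct algorithm that loses a factor $O(d)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is none that loses a factor $O(d^{1-\epsilon})$, for any $\epsilon>0$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\subsection{Comparison with Existing Works}
The bounds for CombGapE and GenTS-Explore contain a factor built from ratios of differences between actions. It is not bounded by any function of $d$. Theorem~\ref{thm:upper} has the factor $O(d)$ for every action set, and it is measured against the Bernoulli lower bound, which can be far smaller than the Gaussian one.

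Theorem~\ref{thm:main} applies to every polynomial-time algorithm that is correct for sub-Gaussian rewards, since Bernoulli rewards are sub-Gaussian. It also shows that Track-and-Stop \citep{GK16,DK19} has no polynomial-time variant for R-CPE-MAB with a polynomial lower-order term, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The theorem is a worst-case statement, and it leaves room for efficient optimal algorithms on particular families such as those of \citet{Chen17}.

\section{Further Results}\label{sec:more}
\subsection{Gaussian Rewards and Minimum Cuts}\label{sec:cut}
The instances above use real-valued actions and the fact that means are nonnegative. A weaker gap remains without either feature. In this subsection the rewards are Gaussian with unit variance and $\bmu\in\mathbb{R}^d$. In \eqref{eq:T} and Lemma~\ref{lem:com}, we replace $\kl(x,y)$ by $(x-y)^2/2$ and take $\Alt\subset\mathbb{R}^d$. Then $T^*$ is twice the complexity $\rho^*$ of \citet{Fiez19}. An algorithm spends one unit of time for each digit of a reward that it reads.

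A \emph{closure problem} has the action set $\{\bpi\in\{0,1\}^d:\pi_s\le\pi_{s'}\text{ for all arcs }(s,s')\}$ of a directed graph on the arms. It is a minimum cut problem \citep{Picard76}, and its linear relaxation is integral. The randomized exponential time hypothesis states that, for some $c_0>0$, no randomized algorithm solves 3-SAT on $n$ variables in time $2^{c_0n}$.

\begin{theorem}\label{thm:cut}
Assume the randomized exponential time hypothesis. There is a constant $c$ such that the following holds for every integer $b\ge0$ and every polynomial-time $\delta$-correct algorithm. For infinitely many $d$, there is a closure instance with $d$ Gaussian arms on which, for $\delta=2^{-10d^b}$,
\[
\Pr\Big[\tau>d^{1/(\log\log d)^c}\,T^*\log\frac1\delta\Big]\ge\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:cut}. For $b\ge1$ we have $\log|\mathcal{A}|\le\log(1/\delta)$, so RAGE and Peace lose only logarithmic factors on these instances. Hence a trade-off of the kind that \citet{KS20} asked about is necessary when the running time is polynomial in $\log(1/\delta)$. Also, the efficient algorithm of \citet{Chen17} cannot be extended to minimum cuts.

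\subsection{Monotone Circuits}
\begin{corollary}
For every $\epsilon>0$, it is NP-hard to approximate within $N^{1-\epsilon}$ the minimum number of true inputs that satisfy a monotone circuit with $N$ wires.
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop:gap} with $\epsilon/4$. Replace products by OR gates, recipes by AND gates, and $\star$ by false. Take the OR of the result with the AND of all inputs, so that the circuit is satisfiable. Then $N=O(D^{1+\epsilon/4})$. A set $U\subsetneq[D]$ satisfies the circuit exactly when $V(\bnu)=0$, where $\bnu$ is $0$ on $U$ and $1$ elsewhere. The minimum is therefore at most $D^{\epsilon/4}$ in case (a), and at least $D^{1-\epsilon/4}$ in case (b).
\end{proof}

For comparison, the NP-hardness factors of \citet{DS04} and \citet{Hirahara22}, which hold for formulas, are $N^{o(1)}$. The polynomial factor of \citet{Umans99} concerns monotone functions whose representation need not be monotone.

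\section{Conclusion}\label{sec:concl}
With Bernoulli rewards and an action set given by a linear program, polynomial running time costs a factor $d^{1-o(1)}$ in sample complexity unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and round-robin sampling attains this exponent. With Gaussian rewards we proved an almost-polynomial loss for minimum cuts, which we do not claim to be tight. In both models, an efficient algorithm for the offline problem does not suffice for exploration that is both efficient and optimal.

\appendix

\section{Proof of Lemma \ref{lem:com}}\label{app:com}
Let $\mathcal{E}$ be the event that the algorithm stops within $B$ rounds and outputs $\bpi^*$. Lemma~1 of \citet{KCG16}, applied at the stopping time $\min\{\tau,\lfloor B\rfloor\}$, states that
\[
\sum_st_s\,\kl(\mu_s,\nu_s)\ge\kl\big({\Pr}_{\bmu}[\mathcal{E}],{\Pr}_{\bnu}[\mathcal{E}]\big).
\]
For Gaussian arms, only the divergence on the left changes. If $\bnu\in\Alt$ has a unique best action, then $\Pr_{\bnu}[\mathcal{E}]\le\delta$, and the right side is at least $p\log(1/\delta)-\log2$. Such $\bnu$ are dense in the open set $\Alt$, so the first claim follows by continuity. If $p\log(1/\delta)-\log2$ is positive, dividing $\boldsymbol{t}$ by it gives a feasible point of \eqref{eq:T}. Since $\sum_st_s\le B$, the second claim follows. \qed

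\section{Proof of Proposition \ref{prop:gap}}\label{app:gap}
Let $r=\lceil40/\epsilon\rceil$ and $M\in\{0,1\}^{m\times n}$. By adding zero columns, we may assume that $n$ is a power of two and that $n\ge\max\{m,4r\}$. By exhaustive search, find a prime $q\in[n^r,2n^r]$ and a generator $\gamma$ of the multiplicative group of $\F=\F_q$. Since $q>n$, a 0/1 vector solves $Mx=\mathbf{1}$ over $\F$ exactly when it does so over the integers.

For $x\in\F^n$, put $f_x(Y)=\sum_{i=1}^nx_iY^{i-1}$. We use three families of linear maps:
\begin{align*}
\lambda_z(x)&=\big(f_x(z),f_x(\gamma z),\ldots,f_x(\gamma^{r-1}z)\big)\in\F^r &&(z\in\F),\\
\lambda^j(x)&=\big((Mx)_j,0,\ldots,0\big)\in\F^r &&(j\in[m]),\\
H_\alpha(x)&=\big(f_x(\alpha_1),\ldots,f_x(\alpha_{10r})\big)\in\F^{10r} &&(\alpha\in\F^{10r}).
\end{align*}
We call the maps $\lambda_z$ and $\lambda^j$ \emph{probes}. The next lemma follows the argument of \citet{GR08} and \citet{GUV09}, which we include for completeness.

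\begin{lemma}\label{lem:list}
Let $S\subset\F^r$ with $|S|<q^{r-2}$. Let $\mathcal{L}$ be the set of $x\in\F^n$ such that $\lambda_z(x)\in S$ for at least half of all $z\in\F$. Then $|\mathcal{L}|<q^r$.
\end{lemma}
\begin{proof}
Let $h=\lfloor q/(2nr)\rfloor\ge q/(4nr)$. Since $(4r)^r\le n^r\le q$, we have $h^r\ge q^{r-2}>|S|$. Hence some nonzero polynomial $Q$ in $r$ variables, of degree less than $h$ in each, vanishes on $S$. For $x\in\mathcal{L}$, the polynomial
\[
Q\big(f_x(Y),f_x(\gamma Y),\ldots,f_x(\gamma^{r-1}Y)\big)
\]
has degree less than $rhn\le q/2$ and at least $q/2$ roots. So it is zero.

Let $\omega$ be a root of $Y^{q-1}-\gamma$ in the algebraic closure of $\F$. Then $\omega^{q^i}=\gamma^i\omega$, and hence $f_x(\gamma^i\omega)=f_x(\omega)^{q^i}$. Thus $f_x(\omega)$ is a root of $Q(Z,Z^q,\ldots,Z^{q^{r-1}})$. This univariate polynomial has degree less than $q^r$. It is nonzero, because $h\le q$ and so distinct monomials of $Q$ give distinct powers of $Z$. Finally, $\omega$ has $q-1\ge n$ conjugates over $\F$, so the map $x\mapsto f_x(\omega)$ is injective.
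\end{proof}

\subsection*{The basic system}
The raw materials are $\F^r\cup\{\star\}$. We describe the products by formulas for their costs. Each minimum is a choice among recipes, and each average is a recipe.

Fix a shift $c\in\F^r$ and a key $\alpha\in\F^{10r}$. The following products exist for each pair $(c,\alpha)$, which we omit from the notation. Let $I$ range over the dyadic intervals of $[n]$, $g$ over $\F^{10r}$, $\lambda$ over the probes, and $y$ over $\F^r$. For $I=\{i\}$, with $e_i$ the $i$-th unit vector, put
\[
\Open(I,g,\lambda,y)=
\begin{cases}
\nu_c&\text{if }(g,y)=(H_\alpha(x),\lambda(x))\text{ for some }x\in\{0,e_i\},\\
\nu_\star&\text{otherwise.}
\end{cases}
\]
For an interval $I$ with halves $I_1$ and $I_2$, put
\begin{equation}\label{eq:open}
\Open(I,g,\lambda,y)=\min_{\substack{g_1+g_2=g\\ y_1+y_2=y}}\ \frac14\sum_{i=1}^2\big[\Open(I_i,g_i,\lambda,y_i)+\Pay(I_i,g_i)\big].
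\end{equation}
For every $I$, put
\begin{equation}\label{eq:pay}
\Pay(I,g)=\avg_{z\in\F}\ \min_{y\in\F^r}\ \frac12\big[\Open(I,g,\lambda_z,y)+\nu_{y+c}\big].
\end{equation}
The last product has cost
\begin{equation}\label{eq:root}
V_1(\bnu)=\min_c\ \avg_\alpha\ \min_g\ \avg_{j\in[m]}\ \Open\big([n],g,\lambda^j,(1,0,\ldots,0)\big).
\end{equation}
The system is acyclic and balanced. It has at most $4nq^{22r+1}$ products of type $\Open$, each with at most $q^{11r}$ recipes of at most four ingredients. The other products contribute less, so the size is at most $q^{40r}$.

\begin{lemma}\label{lem:yes}
If the instance is solvable, there is a set $U\subset\F^r$ with $|U|\le q^2$ such that, for every $c\in\F^r$, some plan uses only raw materials in $U+c$.
\end{lemma}
\begin{proof}
Let $x$ be a solution, and let $x_I$ be $x$ with the entries outside $I$ set to zero. Let $U$ consist of $0$ and all the vectors $\lambda_z(x_I)$. Then $|U|\le2nq\le q^2$.

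In \eqref{eq:root}, select $c$, and for each $\alpha$ select $g=H_\alpha(x)$. In \eqref{eq:open}, select $g_i=H_\alpha(x_{I_i})$ and $y_i=\lambda(x_{I_i})$. In \eqref{eq:pay}, select $y=\lambda_z(x_I)$. By linearity and induction from the root, these choices are available, and every product of type $\Open$ that is used has the form $\Open(I,H_\alpha(x_I),\lambda,\lambda(x_I))$. So the leaves consume only the material $c$, and \eqref{eq:pay} consumes only materials $\lambda_z(x_I)+c$.
\end{proof}

\begin{lemma}\label{lem:no}
Let $\bnu\ge0$ and $0<\theta\le\nu_\star$. Suppose that $V_1(\bnu)<\theta/(2n^5)$ and that fewer than $q^{r-2}$ materials in $\F^r$ cost less than $\theta$. Then the instance is solvable.
\end{lemma}
\begin{proof}
Let $c$ attain the minimum in \eqref{eq:root}. Apply Lemma~\ref{lem:list} to $S=\{y:\nu_{y+c}<\theta\}$, and put
\[
\mathcal{C}=(\mathcal{L}+\mathcal{L})\cup\{0,e_1,\ldots,e_n\}.
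\]
Then $|\mathcal{C}|\le2q^{2r}$, and $\mathcal{C}$ does not depend on $\alpha$. For a uniformly random $\alpha$, two distinct vectors have the same image under $H_\alpha$ with probability at most $(n/q)^{10r}\le q^{-5r}$. By a union bound over at most $2q^{4r}$ pairs, $H_\alpha$ is injective on $\mathcal{C}$ for at least half of the keys. All costs are nonnegative, so for one such key the minimum over $g$ in \eqref{eq:root} is less than $\theta/n^5$. Fix this $\alpha$ and a minimizer $g^*$. Since $m\le n$,
\begin{equation}\label{eq:small}
\Open\big([n],g^*,\lambda^j,(1,0,\ldots,0)\big)<\theta/n^4\qquad\text{for all }j\in[m].
\end{equation}

Put $\theta_\ell=16^{-\ell}\theta$. We prove two claims about the intervals $I$ of length $2^\ell$.
\begin{itemize}
\item[$(\mathrm{A}_\ell)$] If $\Open(I,g,\lambda,y)<\theta_\ell$, then some $x\in\mathcal{C}\cap\{0,1\}^n$ supported on $I$ has $H_\alpha(x)=g$ and $\lambda(x)=y$.
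\item[$(\mathrm{B}_\ell)$] If $\Pay(I,g)<\theta_\ell/4$, and $x\in\mathcal{C}$ has $H_\alpha(x)=g$, then $x\in\mathcal{L}$.
\end{itemize}
Claim $(\mathrm{A}_0)$ holds because $\nu_\star\ge\theta$.

Assume $(\mathrm{A}_\ell)$ and the hypothesis of $(\mathrm{B}_\ell)$. By Markov's inequality in \eqref{eq:pay}, for at least half of all $z$ there is a $y$ with
\[
\Open(I,g,\lambda_z,y)+\nu_{y+c}<\theta_\ell .
\]
This $y$ lies in $S$. By $(\mathrm{A}_\ell)$, it equals $\lambda_z(x')$ for some $x'\in\mathcal{C}$ with $H_\alpha(x')=g$, and injectivity gives $x'=x$. Thus $x\in\mathcal{L}$, which proves $(\mathrm{B}_\ell)$.

Next assume $(\mathrm{A}_\ell)$ and $(\mathrm{B}_\ell)$. Let $I$ have length $2^{\ell+1}$, and let $\Open(I,g,\lambda,y)<\theta_{\ell+1}$. At the minimizer in \eqref{eq:open}, each of the four costs is less than $4\theta_{\ell+1}=\theta_\ell/4$. For $i=1,2$, claim $(\mathrm{A}_\ell)$ gives a 0/1 vector $x^{(i)}\in\mathcal{C}$ supported on $I_i$, with $H_\alpha(x^{(i)})=g_i$ and $\lambda(x^{(i)})=y_i$. Claim $(\mathrm{B}_\ell)$ gives $x^{(i)}\in\mathcal{L}$. So $x=x^{(1)}+x^{(2)}$ is a 0/1 vector in $\mathcal{C}$ supported on $I$. By linearity, $H_\alpha(x)=g$ and $\lambda(x)=y$. This proves $(\mathrm{A}_{\ell+1})$.

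For $\ell=\log_2n$ we have $\theta_\ell=\theta/n^4$. By \eqref{eq:small}, for each $j$ there is a 0/1 vector $x\in\mathcal{C}$ with $H_\alpha(x)=g^*$ and $(Mx)_j=1$. By injectivity, it is the same vector for every $j$, so it is a solution.
\end{proof}

\subsection*{Composition}
The basic system is much larger than its number of raw materials. We remove this overhead by composing the system with itself. System $1$ is the basic system. System $t+1$ is obtained from the basic system by replacing each raw material $y\in\F^r$ with the last product of a separate copy of system $t$. All copies share the material $\star$.

We output system $r$. Its other raw materials are indexed by $(\F^r)^r$, so $D=q^{r^2}$. It consists of at most $D$ copies of the basic system. Hence its size is at most $Dq^{40r}=D^{1+40/r}\le D^{1+\epsilon}$, and it can be built in polynomial time.

Suppose that the instance is solvable. Draw independent uniform shifts $c_1,\ldots,c_r$, and use the plan of Lemma~\ref{lem:yes} with shift $c_t$ in every copy at depth $t$. The resulting plan uses only materials in $(U+c_1)\times\cdots\times(U+c_r)$. A given material lies in this set with probability at most $(q^{2-r})^r=D^{2/r-1}$. This proves (a).

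Suppose that the instance is unsolvable, and put $\eta=1/(2n^5)$. We claim that if system $t$ costs less than $\eta^t\theta$, then at least $q^{(r-2)t}$ of its materials cost less than $\theta$. For $t=1$ this is Lemma~\ref{lem:no}. For the inductive step, apply Lemma~\ref{lem:no} to the outermost basic system with the threshold $\eta^t\theta\le\nu_\star$. It shows that at least $q^{r-2}$ copies of system $t$ cost less than $\eta^t\theta$, and the claim follows. Finally, $\eta^r\ge n^{-6r}\ge q^{-6}\ge1/D$ and $q^{(r-2)r}=D^{1-2/r}$. This proves (b). \qed

\section{Proof of Proposition \ref{prop:T}}\label{app:T}
Here $\Alt=\{\bnu\in(0,1)^d:V(\bnu)<\nu_\star/(4D)\}$.

\emph{The solvable case.} Let $U$ be the set of materials used by the random plan of Proposition~\ref{prop:gap}(a). Put $\nu_s=\Delta/(8D)$ on $U$ and $\nu_s=\Delta$ elsewhere. Then $V(\bnu)\le\Delta/(8D)$, so $\bnu\in\Alt$. Since $\kl(\Delta,\Delta/(8D))\le\Delta\log(8D)$, every feasible point of \eqref{eq:T} satisfies $\Delta\log(8D)\sum_{s\in U}t_s\ge1$. Taking the expectation over $U$ gives $\Delta\log(8D)\,D^{\epsilon-1}\sum_st_s\ge1$.

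\emph{The unsolvable case.} Apply Proposition~\ref{prop:gap}(b) with $\theta=\nu_\star/4$. It shows that every $\bnu\in\Alt$ satisfies
\begin{equation}\label{eq:either}
\nu_\star>2\Delta\qquad\text{or}\qquad\big|\{s\in[D]:\nu_s<\Delta/2\}\big|\ge D^{1-\epsilon}.
\end{equation}
By \eqref{eq:kl}, $\kl(\Delta,2\Delta)\ge\Delta/4$ and $\kl(\Delta,\Delta/2)\ge\Delta/8$. So the point with $t_\star=4/\Delta$ and $t_s=8D^{\epsilon-1}/\Delta$ for $s\in[D]$ is feasible, and $T^*\le12D^\epsilon/\Delta$.

For the last claim, use two tests with sufficiently large constants. The first pulls arm $\star$ a total of $O(\log(1/\delta)/\Delta)$ times, and it passes if the sample mean is at most $3\Delta/2$. The second makes $O(D^\epsilon\log(1/\delta))$ independent trials. A trial picks a uniformly random arm in $[D]$, pulls it $O(\log D/\Delta)$ times, and raises a flag if the mean of these pulls is at most $3\Delta/4$. The second test passes if at most a fraction $D^{-\epsilon}/4$ of the trials raise a flag.

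By the multiplicative Chernoff bound, a flag has probability at most $D^{-\epsilon}/8$ under $\bmu$, and at least $D^{-\epsilon}/2$ under the second condition in \eqref{eq:either}. By the same bound, both tests pass with probability at least $1-\delta$ under $\bmu$, and with probability at most $\delta/2$ under any $\bnu\in\Alt$. If both pass, output $\bpi^*$. Otherwise run Algorithm~\ref{alg} with $\delta/2$ on fresh samples. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
The first lemma is in the spirit of an inequality of \citet{Feige06}, and it uses the fourth moment method of \citet{Berger97}.

\begin{lemma}\label{lem:anti}
Let $\bnu$ be a point of a box, and let $\boldsymbol{y}\in\mathbb{R}^d$. With probability at least $1/32$, a corner drawn from $P_{\bnu}$ can be changed in at most three coordinates into a corner $\bv$ with $\boldsymbol{y}^\top\bv\ge\boldsymbol{y}^\top\bnu$.
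\end{lemma}
\begin{proof}
In each coordinate, call an endpoint that minimizes $y_sv_s$ bad, breaking ties arbitrarily. Let $X_s$ indicate that the bad endpoint is drawn, and put $p_s=\mathbb{E}[X_s]$ and $c_s=|y_s|(u_s-l_s)$. We must delete at most three terms of $\sum_sc_sX_s$ so that the rest is at most $\sum_sc_sp_s$.

Order the coordinates so that $c_1\ge c_2\ge\cdots$. Let $J$ be the shortest prefix with $\sum_{s\in J}p_s\ge1$, or $J=[d]$ if there is none. Then $\sum_{s\in J}p_s\le2$. By Markov's inequality, with probability at least $1/2$ there are at most three nonzero terms in $J$, and we delete them. This finishes the proof if $J=[d]$ or $\min_{s\in J}c_s=0$.

Otherwise, scale so that $\min_{s\in J}c_s=1$. Then $\sum_{s\in J}c_sp_s\ge1$. By independence, it suffices to show that $W=\sum_{s\notin J}c_s(X_s-p_s)$ satisfies $\Pr[W\le1]\ge1/16$. Let $\sigma^2=\mathbb{E}[W^2]$. If $\sigma\le1$, Cantelli's inequality gives $\Pr[W>1]\le1/2$. Let $\sigma>1$. The terms of $W$ are at most $1$ in absolute value, so $\mathbb{E}[W^4]\le3\sigma^4+\sigma^2\le4\sigma^4$. H\"older's inequality gives $\mathbb{E}|W|\ge\sigma^3/\sqrt{\mathbb{E}[W^4]}\ge\sigma/2$. Since $W$ is centered, its negative part has mean at least $\sigma/4$. The Cauchy--Schwarz inequality now gives $\Pr[W<0]\ge1/16$.
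\end{proof}

\begin{lemma}\label{lem:tv}
Let $0<\xi\le1$. Suppose that $0<l_s<x_s<u_s<1$ and $\kl(x_s,l_s),\kl(x_s,u_s)\ge\xi$ for all $s$. Then, for every $\bnu\in\prod_s[l_s,u_s]$, the total variation distance satisfies
\[
\mathrm{TV}(P_{\boldsymbol{x}},P_{\bnu})^2\le\frac{96}{\xi}\sum_s\kl(x_s,\nu_s).
\]
\end{lemma}
\begin{proof}
The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ is at least $\mathrm{TV}^2$, and it is subadditive over products. So it suffices to bound it in one coordinate, whose index we drop. By symmetry, let $x\le1/2$. Put $w=\max\{x,\nu\}$. Using $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/\max\{p,p'\}$ at both endpoints, we bound the squared Hellinger distance by
\begin{equation}\label{eq:hell}
\frac{(x-\nu)^2}{(u-l)(w-l)}+\frac{(x-\nu)^2}{(u-l)(u-x)} .
\end{equation}

We have $(u-x)^2\ge\xi u/16$. For $u\le3/4$ this follows from \eqref{eq:kl}, and otherwise from $u-x\ge1/4$. So the second denominator is at least $\xi w/16$. It also follows that $u-l\ge\max\{\xi/16,\sqrt{\xi x}/4\}$.

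If $l\le x/2$, then $1-l/x\ge1/2$. Otherwise \eqref{eq:kl} gives $\xi\le4(x-l)^2/x$, so that $1-l/x\ge\frac12\sqrt{\xi/x}$. In both cases $(u-l)(1-l/x)\ge\xi/32$. Since $w-l\ge w(1-l/x)$, the first denominator is at least $\xi w/32$.

Hence \eqref{eq:hell} is at most $48(x-\nu)^2/(\xi w)$, which is at most $96\,\kl(x,\nu)/\xi$ by \eqref{eq:kl}.
\end{proof}

In stage $k$, the vector $\hat{\bmu}$ takes at most $2^{(k+1)d}$ values, and a value $\boldsymbol{x}$ has probability at most $\exp(-2^k\sum_s\kl(x_s,\mu_s))$. So, for every $\beta>0$,
\begin{equation}\label{eq:types}
\Pr\Big[\sum_s\kl(\hat\mu_s,\mu_s)>\beta/2^k\Big]\le2^{(k+1)d-\beta}.
\end{equation}

\emph{Accuracy.} By \eqref{eq:types} with $\beta=\beta_k$, we have $\sum_s\kl(\hat\mu_s,\mu_s)\le2^{-19}\xi_k$ except with probability $\delta2^{-k-1}$. Condition on such data, and suppose that the corners are drawn in this stage. Then $\bmu$ lies in the box, and Lemma~\ref{lem:tv} gives $\mathrm{TV}(P_{\hat{\bmu}},P_{\bmu})\le1/64$.

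If $\hat{\bpi}\ne\bpi^*$, apply Lemma~\ref{lem:anti} with $\bnu=\bmu$ and $\boldsymbol{y}=\bpi^*-\hat{\bpi}$, for which $\boldsymbol{y}^\top\bmu>0$. With probability at least $1/32-1/64=1/64$, each draw leads to an oracle call at which $\bpi^*$ is strictly better than $\hat{\bpi}$. So $\hat{\bpi}$ is returned with probability at most $e^{-\beta_k}\le\delta2^{-k-1}$. Summing both error probabilities over $k$ gives at most $\delta$.

\emph{Sample complexity.} Put $\beta'_k=(k+1)(d+2)\le2\beta_k$. Consider a stage with
\begin{equation}\label{eq:late}
5\xi_k(T^*+1)\le1\qquad\text{and}\qquad\beta'_k/2^k\le\mu_{\min}/8 .
\end{equation}
By \eqref{eq:types}, with probability at least $1-4^{-k-1}$ we have $\kl(\hat\mu_s,\mu_s)\le\beta'_k/2^k$ for all $s$. We show that the algorithm then stops.

By \eqref{eq:kl}, $\hat\mu_s\ge\mu_s/2$ and $1-\hat\mu_s\ge(1-\mu_s)/2$. Hence $\mu'_s=2\hat\mu_s-\mu_s$ lies in $[0,1]$. Since $\hat\mu_s$ is the midpoint of $\mu_s$ and $\mu'_s$, every $v\in(0,1)$ satisfies
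\[
\kl(\mu_s,v)+\kl(\mu'_s,v)=2\,\kl(\hat\mu_s,v)+\kl(\mu_s,\hat\mu_s)+\kl(\mu'_s,\hat\mu_s).
\]
By the two bounds in \eqref{eq:kl}, each of the last two terms is at most
\[
(\mu_s-\hat\mu_s)^2\Big(\frac1{\hat\mu_s}+\frac1{1-\hat\mu_s}\Big)\le8\,\kl(\hat\mu_s,\mu_s)\le\frac{\xi_k}2 .
\]
Thus every point $\bv$ of the box has $\kl(\mu_s,v_s)\le5\xi_k$ for all $s$. Since $5\xi_kT^*<1$, definition \eqref{eq:T} shows that a neighborhood of $\bv$ is disjoint from $\Alt$. So $\bpi^*$ is the unique best action at $\bv$, all oracle calls agree, and the algorithm stops.

Conditions \eqref{eq:late} hold for all $k\ge k_0$, where $2^{k_0}=O((T^*+1)\log(1/\delta)+\Gamma\log\Gamma)$. Therefore
\[
\mathbb{E}[\tau]\le d\,2^{k_0}+\sum_{k\ge k_0}d\,2^k\,4^{-k-1}\le d\,(2^{k_0}+1).
\]

\emph{Running time.} Stage $k$ makes $O(d^3\beta_k)$ oracle calls. Since $2^{-k}\le\hat\mu_s\le1-2^{-k}$ and $2^{-k}\le\xi_k\le1$, bisection finds suitable endpoints with $O(2^k)$ bits. This is polynomial in the number of rounds. \qed

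\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that such instances exist for only finitely many $d$. We decide \textsc{Exact Cover} in randomized polynomial time. Build the bandit instance of Section~\ref{sec:hard} with $\epsilon/2$ in place of $\epsilon$. Simulate $\mathbb{A}$ on it for at most
\[
B=d^{1-\epsilon}\log(1/\delta)/\Delta
\]
rounds. All rewards are Bernoulli with the known mean $\Delta$, and both $B$ and $\log(1/\delta)$ are polynomial in $d$. So the simulation takes polynomial time. Let $p$ be the probability that $\mathbb{A}$ stops and outputs $\bpi^*$, and let $d$ be large.

If the instance is unsolvable, then (i) and (ii) hold by Proposition~\ref{prop:T}. So (iii) fails, and $p\ge1/2-\delta\ge0.49$.

If the instance is solvable, Lemma~\ref{lem:com} and Proposition~\ref{prop:T} give
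\[
p\le\frac{d^{1-\epsilon}\log(8D)}{D^{1-\epsilon/2}}+\frac1{10}\le0.2 .
\]
A constant number of independent simulations separates the two cases with probability at least $2/3$. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first claim is Theorem~\ref{thm:upper}. Suppose that \eqref{eq:ratio} holds with $\alpha(d)=O(d^{1-\epsilon})$, where we may take $\epsilon<1$. Apply Theorem~\ref{thm:main} with $\epsilon/3$ and $a=0$. On its instances, the polynomial in \eqref{eq:ratio} is at most $d^{c_1}$, for a constant $c_1$ that does not depend on $b$. For $b\ge c_1/c$, the bound \eqref{eq:ratio} becomes $O(d^{1-2\epsilon/3}\log(1/\delta))$. But (iii) gives $\mathbb{E}[\tau]\ge2d^{1-\epsilon/3}\log(1/\delta)$, a contradiction for large $d$.
\end{proof}

\section{Proof of Theorem \ref{thm:cut}}\label{app:cut}
\citet{Man17} proved that, under the exponential time hypothesis, there is a constant $c'>0$ for which the following problem has no polynomial-time algorithm. Given a graph on $n$ vertices and an integer $k\ge2$, distinguish between two cases:
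\begin{itemize}
\item (dense) the graph has a $k$-clique;
\item (sparse) every set of $k$ vertices spans at most $\zeta\binom k2$ edges, where $\zeta=n^{-1/(\log\log n)^{c'}}$.
\end{itemize}
The same reduction excludes randomized algorithms under the randomized hypothesis. Suppose that the conclusion of the theorem fails with $c=c'+1$, for some $b$ and some algorithm $\mathbb{A}$. We use $\mathbb{A}$ to distinguish the two cases for large $n$.

\emph{The instances.} Let $F$ be a nonempty set of edges. Create one arm $o$ with mean $-k$, one arm with mean $-1$ for each vertex, and $n$ arms $(e,i)$ with mean $0$ for each $e\in F$. The constraints are $\pi_{(e,i)}\le\pi_v$ for both endpoints $v$ of $e$, and $\pi_v\le\pi_o$ for all vertices $v$. Then $\bpi^*=\mathbf{0}$, and a nonzero action that selects the vertex set $S$ has gap $k+|S|$. Since $n<d\le n^3$, we have $d^{1/(\log\log d)^c}\le\zeta^{-1/2}$.

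In the sparse case, every vertex set $S$ spans at most $\zeta(k+|S|)^2/2$ edges. For $|S|\le k$ this follows by inclusion, and for $|S|>k$ by averaging over subsets of size $k$. Put $t_o=t_v=6$ and $t_{(e,i)}=3n\zeta$. Then every nonzero action has $\sum_s\pi_s/t_s\le(k+|S|)^2/2$. By the Cauchy--Schwarz inequality, $\bnu^\top\bpi>0$ implies $\sum_st_s(\nu_s-\mu_s)^2/2\ge1$. Hence, in the sparse case,
\begin{equation}\label{eq:sparse}
T^*\le6(n+1)+3n^2\zeta|F|\le4n^2\zeta|F| .
\end{equation}

\emph{The procedure.} Start with $F$ equal to the set of all edges, and repeat the following iteration. If $F$ is empty, answer ``sparse''. Otherwise put $\Lambda=\log(1/\delta)$, and consider runs of $\mathbb{A}$ on the instance for $F$ that are cut off after $B=4n^2\sqrt\zeta\,|F|\Lambda$ rounds. Let $p$ be as in Lemma~\ref{lem:com}, and let $t_e$ be the expected total number of pulls of the arms of $e$. Let $\hat p$ and $\hat t_e$ be the corresponding averages over polynomially many simulated runs. If $\hat p<1/3$, answer ``dense''. Otherwise delete from $F$ all edges with $\hat t_e<8n^2\sqrt\zeta\,\Lambda$.

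Since $\sum_e\hat t_e\le B$, at most half of the edges survive an iteration. So there are $O(\log n)$ iterations. The digits of the Gaussian rewards can be simulated in polynomial time with negligible error in total variation. By Hoeffding's inequality, with probability at least $0.9$ we have $|\hat p-p|\le0.05$ and $|\hat t_e-t_e|\le1$ throughout. We assume this event.

\emph{The sparse case.} By \eqref{eq:sparse} and the assumption on $\mathbb{A}$, we have $p\ge1/2-\delta$ in every iteration. So the answer is ``sparse''.

\emph{The dense case.} Fix a $k$-clique. Consider an iteration that deletes $j\ge1$ of its edges. Then $p\ge1/4$, and each deleted edge has $t_e\le9n^2\sqrt\zeta\,\Lambda$. Raise the means of the $nj$ arms of these edges to $3k/(nj)$. The action that selects these arms, the clique and $o$ now has value $3k-2k>0$, so the new mean vector lies in $\Alt$. Lemma~\ref{lem:com} gives
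\[
j\cdot9n^2\sqrt\zeta\,\Lambda\cdot\frac12\Big(\frac{3k}{nj}\Big)^2\ge\frac\Lambda4-\log2\ge\frac\Lambda8 .
\]
Thus $j\le324\sqrt\zeta\,k^2$. Over all iterations, $O(\sqrt\zeta\,k^2\log n)$ edges of the clique are deleted, which is less than $\binom k2$ for large $n$. So $F$ never becomes empty, and the answer is ``dense''. This contradicts the hardness of the problem. \qed

\end{document}
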